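# A Defect-Rate Threshold for Plan Adaptation in Bounded-Degree STRIPS Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Plan adaptation rests on the expectation that a nearly correct plan makes planning easy. We determine how nearly correct the plan must be when the domain is a ground STRIPS domain of bounded degree and the defects are placed at random.

Take any such problem of size at most $N$ and any solution of at most $N$ steps, and delete each step independently with probability $\varepsilon$. We give a domain-independent polynomial-time algorithm that recovers a solution with high probability when $\varepsilon\le N^{-18/\log\log N}$. Under the nonuniform Exponential Time Hypothesis, no polynomial-time algorithm does so at $\varepsilon=N^{-1/(5\log\log N)}$, even for degree 11.

Subject to a density condition, the algorithm also handles spurious steps and correlated defects. Under the same kind of condition it tolerates a small constant rate if actions recur only a bounded number of times, or if the given plan solved an earlier problem in the same domain. In contrast, finding the repair with the fewest edits is NP-hard under randomized reductions already at deletion rate $N^{-1/3}$.

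## 1. Introduction

A planner that is handed an almost correct plan ought to have less to do than one that starts from nothing. Case-based planning, transformational planning and plan debugging all depend on this idea. They all face the same question: how good must the given plan be?

Hanks and Weld (1995, Section 6.1) raise the question in their study of the SPA adaptor. They compare a cost of $b^n$ for generating an $n$-step plan with a cost of $(b+1)^k$ for making $k$ adaptations. They estimate that adaptation pays while at most about 40% of the library plan's steps are inappropriate. They offer this as a loose guide, and leave the assessment of a library plan's fit to future work. Even on this estimate, adaptation is exponential in the number of defects.

This paper asks how many defects can be repaired in *polynomial* time.

### 1.1 Motivation

If an adversary places the defects, it can erase the whole solution of a hard subproblem, and adaptation becomes generation. We therefore let the domain, the problem and the solution be arbitrary, and make only the placement of the defects random. We work with domains of bounded *degree*: each action mentions few propositions, and each proposition is mentioned by few actions. Generation in such domains is still NP-hard.

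One might expect a small constant defect rate to be harmless, since random defects form small separate groups. This expectation is wrong, for a reason that comes from the temporal structure of plans. A missing step has an unknown time, and a plan may use some propositions much more often than their neighbors. The missing step can then hide among many unrelated defects at other times. This effect can be nested, and the depth of nesting that fits in a plan determines the threshold.

We prove the following for domains of fixed degree.

- **An adaptation algorithm.** Independent deletions at rate $N^{-18/\log\log N}$ can be repaired in polynomial time with high probability (Theorem 1 and Corollary 1). For a plan of $N$ steps this is $N^{1-o(1)}$ defects.

- **A matching limit.** Under the nonuniform Exponential Time Hypothesis, rate $N^{-1/(5\log\log N)}$ cannot be repaired in polynomial time (Theorem 3). For each fixed degree of at least 11, the threshold is therefore $N^{-\Theta(1/\log\log N)}$.

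- **Two cases with a constant rate.** A small constant rate is tolerable when each action recurs a bounded number of times (Corollary 2). Subject to a density condition, it is also tolerable when the library plan solved an earlier problem in the same domain, as in SPA (Theorem 2).

- **The cost of minimal modification.** Returning a repair with the fewest edits is NP-hard under randomized reductions at rate $N^{-1/3}$, far below the threshold for returning some repair (Theorem 4).

Section 2 reviews earlier analyses and Section 3 defines the model. Section 4 presents the algorithm, and Section 5 proves its guarantees. Sections 6 and 7 prove the hardness results. Section 8 discusses related techniques, and Section 9 discusses limitations.

## 2. Previous Work on the Cost of Adaptation

PRIAR (Kambhampati & Hendler, 1992) and SPA showed experimentally that reuse can save time. Nebel and Koehler (1995) showed that it gives no provable gain in the worst case, and that retaining as much of the old plan as possible can be harder than generation. Liberatore (2005) obtained similar negative results when the old plan serves only as a hint. De Haan, Roubíčková and Szeider (2013) classified reuse problems by parameters such as the number of added steps. Their tractable cases place a global bound on the additions, so they do not cover defects spread throughout a large domain.

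On the positive side, Bylander (1996) found that plan modification can be efficient on randomly generated instances. Au, Muñoz-Avila and Nau (2002) showed that derivational replay can shrink a planner's search space exponentially. Our guarantees instead hold for every domain of bounded degree, and our lower bound applies to every polynomial-time adaptor.

The closest mathematical work is in coding theory. Kovalev and Pryadko (2013) and Gottesman (2014) analyze minimum-weight decoding of sparse codes by counting connected sets that contain many errors. Zhao, Yuan and Liu (2026) show that such decoding takes linear expected time below a constant error rate. Corollary 2 and Theorem 2 are planning counterparts of their result.

Those arguments need each check to involve a bounded number of possible errors. In a general plan, the interval between two uses of a proposition admits an unbounded number of inequivalent insertions. Theorems 3 and 4 show that both the constant threshold and the fewest-edits rule then fail.

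## 3. Plans, Defects, and Revisions

### 3.1 Data Structures

A *domain* consists of propositions and ground actions. An action has preconditions and disjoint add and delete lists. It *mentions* the propositions in these three lists, and we assume that there is at least one. The *domain graph* joins each action to the propositions it mentions. The domain has *degree* $\Delta\ge2$ if no node has more than $\Delta$ neighbors.

A *problem* adds initial conditions and a goal. It has *size at most* $N$ if there are at most $N$ propositions and at most $N$ actions. We take $\Delta\le N$, and logarithms are to base 2 unless marked.

A plan is a sequence of steps $p_1,\dots,p_n$. We add an initial step $p_0$, which deletes exactly the initially false propositions, and a goal step $p_{n+1}$, whose preconditions are the goal. Both are regarded as mentioning every proposition.

A precondition $v$ of a step is *violated* if the latest earlier step that mentions $v$ deletes it. By induction along the sequence, a plan is a solution exactly when no precondition is violated.

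Now fix a *library plan* $P$. *Slot* $i$ is the place between $p_i$ and $p_{i+1}$.

**Definition:** *A* gap *of a proposition $v$ is the stretch of $P$ between two consecutive steps that mention $v$. Gaps of different propositions are distinct. A gap is a* flaw *if its right endpoint has a violated precondition $v$.*

There are two kinds of *edit*, each associated with an action.

- A *retraction* removes a step $p_i$, where $1\le i\le n$. It *touches* every gap that has $p_i$ as an endpoint.
- An *insertion* places an action in a slot. For each proposition the action mentions, it *touches* the gap of that proposition containing the slot.

A *revision* $Y$ is a finite collection of edits, with an order on the insertions in each slot. It produces a plan $P[Y]$, and it is *valid* if $P[Y]$ is a solution.

### 3.2 The Defect Model

Fix a domain and a sequence $W$ of at most $N$ steps, called the *template*, in which each action occurs at most $R$ times. The adaptor does not see the template.

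The initial conditions, the goal and two subsequences $P,Q$ of $W$ are drawn from any joint distribution in which $Q$ solves the problem. The *defects* are the positions of $W$ that belong to exactly one of $P$ and $Q$. The adaptor receives the problem and $P$, and may return any solution.

**Definition:** *The defects have* rate $\varepsilon$ *if every fixed set of $k$ positions consists entirely of defects with probability at most $\varepsilon^k$. The plan $P$ is* $\lambda$-dense *if, in the list of template steps mentioning any one proposition, every $\lambda$ consecutive entries include a step of $P$.*

Some density condition is needed. Without one we could take any solution, replace each step by $\lceil1/\varepsilon\rceil$ copies, let $Q$ choose one copy of each at random, and leave $P$ empty.

The simplest case is *independent deletion*. Here $W=Q$ is a fixed solution, and each step is omitted from $P$ independently with probability $\varepsilon$. The probability that $P$ is not $\lambda$-dense is then at most $\Delta N\varepsilon^\lambda$.

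The model also allows spurious steps in $P$. It includes the case in which $P$ is fixed and the new problem calls for changes at random places.

### 3.3 Combining Revisions

The *touch graph* of several revisions joins each edit to the gaps it touches. Edits from different revisions count as different nodes.

Let $C$ be a union of components of this graph. For two of the revisions, $X$ and $Y$, let $X/Y$ consist of the edits of $X$ inside $C$ and the edits of $Y$ outside $C$. Within a slot, the insertions from $X$ come first.

A precondition $v$ of a retained step, including the goal step, *belongs* to the gap of $v$ ending at that step. A precondition $v$ of an inserted step belongs to the gap of $v$ that the insertion touches.

**Lemma 1:** *The preconditions violated under $X/Y$ are those violated under $X$ that belong to gaps inside $C$, together with those violated under $Y$ that belong to gaps outside $C$.*

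Consider a gap of $v$ inside $C$. Move left through the gaps of $v$ until reaching an endpoint that $X$ retains. Each retraction passed on the way touches the gaps on both its sides. So all these gaps lie in $C$, as does every edit touching them. Hence $X/Y$ and $X$ produce the same sequence of steps mentioning $v$ on this stretch, endpoints included. The argument for a gap outside $C$ is symmetric. □

## 4. The Adaptation Algorithm

The algorithm looks for a valid revision of least weight. An edit weighs more when it touches a gap that is long relative to the activity around it.

### 4.1 Weighing Edits

Choose integers $h\ge1$ and $\rho\ge2$ with $\rho^h\ge2\Delta R$. We always take $2^h\le N$ and $\rho\le2N^2$.

For a node $z$ of the domain graph and a set $X$ of template steps, define

$$\mu_z(X)=\sum_{u}\Delta^{-2\operatorname{dist}(z,u)}\,n_u(X).$$

Here $u$ ranges over the propositions reachable from $z$, and $n_u(X)$ counts the steps of $X$ that mention $u$. Thus $\mu_z$ measures elapsed time by counting activity near $z$.

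At most $\Delta^r$ nodes lie at distance $r$ from $z$, so the coefficients sum to at most 2. For a single step $x$ and adjacent nodes $z,z'$ we therefore have

$$\mu_z(\{x\})\le2,\qquad \mu_z(W)\le2\Delta R,\qquad \mu_{z'}\le\Delta^2\mu_z. \tag{1}$$

**Definition:** *The* level *of a gap of $v$ is the least $\ell\ge1$ such that the library steps strictly inside it have $\mu_v$-measure at most $\rho^\ell$. The level $\ell(e)$ of an edit is the largest level of a gap it touches. Its* weight *is $w(e)=2^{\ell(e)}$.*

Levels lie between 1 and $h$, and can be computed from $P$ in polynomial time. The weight of a collection of edits is the sum of their weights. When $h=1$, least weight means fewest edits.

### 4.2 The Adaptation Loop

List the flaws of $P$ as $f_1,\dots,f_q$. Call $Y$ *$i$-valid* if every violated precondition of $P[Y]$ is one of the original preconditions defining $f_{i+1},\dots,f_q$. The empty revision is 0-valid, and a $q$-valid revision is valid.

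Two actions are *neighbors* if they mention a common proposition. Connectedness of a set of actions refers to this relation.

```
function Adapt(P, h, ρ, m): Plan or failure
1   Y := the empty revision
2   for i := 1 to q do
3      for each connected set S of at most m actions,
          one of which mentions the proposition of f_i, do
4         collect Refit(Y, S, i), if it exists
5      if nothing was collected for this i then return failure
6      Y := a lightest revision collected for this i
7   return P[Y]
```

`Refit(Y, S, i)` considers the revisions that make the same edits as $Y$, in the same order, on all actions outside $S$. It returns a lightest $i$-valid one. Any plan returned by `Adapt` is therefore a solution.

### 4.3 Refitting a Set of Actions

Enumerating positions for the new steps would take too long, so `Refit` finds them by a shortest-path computation.

**Lemma 2:** *Each call to* `Refit` *takes time $\Delta^{4m}$ times a polynomial in $N$, $m$ and $|Y|$.*

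Form a skeleton from all library steps and from $Y$'s insertions of actions outside $S$. A search node consists of a place in the skeleton and a bit vector. For each proposition mentioned by $S$, the vector records whether the latest executed step mentioning it deleted it.

A move inserts an action of $S$ or passes the next skeleton step. A library step with action in $S$ may be executed or retracted. Every other step is treated as in $Y$; call those that are executed *fixed*. A move costs the weight of its edit, if any. It is forbidden if it violates a precondition that $i$-validity does not excuse.

Propositions not mentioned by $S$ need no checking. Their histories are the same as under $Y$, which is $(i-1)$-valid, and the proposition of $f_i$ is not among them. A shortest path thus gives the required revision.

It remains to count the vectors reachable at one place. Record two things for each $a\in S$.

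1. Record that $a$ has not been executed, or else how many of its propositions have been mentioned by fixed steps since its last execution. The order of the fixed steps is known, so this number identifies the propositions. There are at most $\Delta+2\le\Delta^2$ possibilities.
2. If $a$ has been executed, record how many of its executed neighbors in $S$ were last executed before its own last execution. There are at most $\Delta^2$ possibilities.

An acyclic orientation of a graph is determined by its out-degrees, as one sees by repeatedly removing a sink. The second item therefore determines the order of the last executions of any two neighbors. Together the two items identify the latest mention of each relevant proposition. So at most $\Delta^{4m}$ vectors are reachable. □

A connected set of at most $m$ actions is traced by a walk of $2m$ moves, pauses allowed. Each move has at most $\Delta^2$ choices. Line 3 therefore considers at most $\Delta^{4m+1}$ sets.

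### 4.4 When the Loop Succeeds

**Definition:** *Let $Z$ be a valid revision. A* $Z$-cluster *is the nonempty set $K$ of edits in one component of the touch graph of $Y,Y',Z$, for some revisions $Y$ and $Y'$, provided that $w(K)\le3w(K\cap Z)$.*

**Lemma 3:** *If every $Z$-cluster involves at most $m$ distinct actions, then* `Adapt` *finds a valid revision of least weight, and $w(Y)\le w(Z)$ throughout.*

We show by induction that $Y$ is a lightest $i$-valid revision after iteration $i$. This also gives $w(Y)\le w(Z)$, since $Z$ is $i$-valid for every $i$.

Let $Y$ be a lightest $(i-1)$-valid revision and $Y'$ a lightest $i$-valid one. Let $C$ be the component of $f_i$ in the touch graph of $Y,Y',Z$, and let $K$ be its set of edits. Since $Z$ is valid, one of its edits touches $f_i$.

By Lemma 1, $Z/Y$ is $(i-1)$-valid and $Z/Y'$ is $i$-valid. Minimality gives

$$w(K\cap Y)\le w(K\cap Z),\qquad w(K\cap Y')\le w(K\cap Z).$$

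So $K$ is a $Z$-cluster, and line 3 considers its set of actions $S$.

By Lemma 1 again, $Y'/Y$ is $i$-valid and $Y/Y'$ is $(i-1)$-valid. Their weights sum to $w(Y)+w(Y')$, and the second weighs at least $w(Y)$. Thus $Y'/Y$ is a lightest $i$-valid revision. It agrees with $Y$ outside $S$, so `Refit` finds a revision of the same weight. □

In particular, the algorithm is complete when $m$ is the number of actions. For a polynomial running time, we use

$$m=\lfloor\log_\Delta N\rfloor$$

from now on. Suppose that $Z$ has at most $N$ edits and satisfies the hypothesis of Lemma 3. Then $|Y|\le2^hN$ throughout, and the running time is $N^{O(1)}$ with an absolute exponent.

## 5. Defect Rates the Algorithm Tolerates

**Theorem 1:** *In the model of Section 3.2, with degree $\Delta$, size at most $N$, and $h,\rho$ as in Section 4.1, suppose that the defects have rate*

$$\varepsilon\le\rho^{-17}\Delta^{-240\cdot2^h}.$$

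*Then* `Adapt` *finds a valid revision of least weight in time $N^{O(1)}$ with probability at least*

$$1-2/N^2-\Pr[P\text{ is not }\rho\text{-dense}].$$

The defects form a valid revision $D$ with $P[D]=Q$. By Lemma 3 it suffices to show that large $D$-clusters are unlikely.

A direct union bound fails, because specifying the time of an insertion can cost more than the improbability of a defect repays. We will instead describe a cluster at a single resolution in time, and identify only its defects of the corresponding level. The weights guarantee that some resolution works.

Throughout Sections 5.1–5.3 we consider only outcomes in which $P$ is $\rho$-dense.

### 5.1 Describing Edits Approximately

Give each edit a time $\tau(e)$. For a retraction or an edit of $D$, this is its position in $W$. For any other insertion in slot $i$, it is the position of $p_i$. The initial and goal steps have positions $0$ and $|W|+1$. In every case, $\tau(e)$ lies weakly between the endpoints of each gap that $e$ touches.

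Let $c_z(\tau)$ be the $\mu_z$-measure of the template steps at positions at most $\tau$. The *$j$-address* of an edit or template step with action $a$ and time $\tau$ is

$$\bigl(a,\ \lfloor c_a(\tau)/\rho^j\rfloor\bigr).$$

Put $d_j(e)=\max(0,\ell(e)+1-j)$.

**Lemma 4:** *Suppose that $e$ and $e'$ touch a common gap. Given $j$, the $j$-address of $e$, and $d=d_j(e')$, the $j$-address of $e'$ lies in a set of at most $\Delta^8\rho^d$ addresses that does not depend on $P$ or $Q$.*

For any interval $J$ of the template, density gives $n_u(J)\le\rho\,(n_u(J\cap P)+1)$. Hence

$$\mu_v(J)\le\rho\,(\mu_v(J\cap P)+2).$$

Let the common gap be a gap of $v$. Its level is at most $\ell(e')$, so

$$|c_v(\tau(e'))-c_v(\tau(e))|\le\rho(\rho^{\ell(e')}+2)+2\le3\rho^{j+d}.$$

Let $a,a'$ be the actions of $e,e'$. There are at most $\Delta^2$ choices for $a'$. Let $\tau_0$ be the earliest time that gives $a$ the address of $e$. By (1),

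$$|c_{a'}(\tau(e'))-c_{a'}(\tau_0)|\le3\Delta^2\rho^{j+d}+\Delta^4\rho^j.$$

The second coordinate of the address of $e'$ thus has at most $2(\Delta^4+3\Delta^2)\rho^d+1\le\Delta^6\rho^d$ values. □

Many template steps may share an address. Few of them can be defects of the corresponding level, because such a defect touches a long gap.

**Lemma 5:** *For each $j$-address there is a set of at most $\Delta^5\rho^2$ template positions, not depending on $P$ or $Q$, that contains every defect of level $j$ with that address.*

Let $x$ be a template step mentioning $v$. Let $J(x,v)$ be the open interval from the $\rho$-th mention of $v$ before $x$ to the $\rho$-th mention after it. Use $0$ or $|W|+1$ if there are too few mentions. Call $x$ *eligible through $v$* if $\mu_v(J(x,v))\ge\rho^{j-1}$. Eligibility does not depend on $P$ or $Q$.

A defect $x$ of level $j$ touches a level-$j$ gap of some $v$. By density, the interior of this gap lies in $J(x,v)$. So $x$ is eligible through $v$ if $j\ge2$. If $j=1$, then $x$ itself contributes the required measure of 1.

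Let $x_1<\dots<x_r$ have the given address and be eligible through the same $v$. By (1), the interval $(x_1,x_r]$ has $\mu_v$-measure at most $\Delta^2\rho^j$. It contains $J(x_i,v)$ whenever $\rho<i\le r-\rho$, and each position lies in at most $2\rho$ of these intervals. Hence

$$(r-2\rho)\rho^{j-1}\le2\rho\cdot\Delta^2\rho^j,$$

and $r\le4\Delta^2\rho^2$. There are at most $\Delta$ choices of $v$, and $4\le\Delta^2$. □

### 5.2 Choosing the Resolution

**Lemma 6:** *Let $K$ be a $D$-cluster with $t$ edits, and let $k_j$ count the edits of $K\cap D$ of level $j$. For some $j\in\{1,\dots,h\}$,*

$$\frac{t}{2^h}+\sum_{e\in K}d_j(e)\le15k_j. \tag{2}$$

Multiply the left side by $2^j$ and sum over $j$. The first term contributes at most $2t\le w(K)$. An edit of level $\ell$ contributes

$$\sum_{j=1}^{\ell}2^j(\ell+1-j)\le2^\ell\sum_{i\ge0}(i+1)2^{-i}=4\cdot2^\ell.$$

The total is at most $5w(K)\le15w(K\cap D)=\sum_j2^j\cdot15k_j$. So (2) holds for some $j$. □

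### 5.3 Counting Clusters

Suppose that a $D$-cluster has $t$ edits. Take $j$ from Lemma 6 and put $k=k_j$. Then $k\ge1$ and $t\le15\cdot2^hk$.

Mark the $k$ edits of $D$ that have level $j$ and lie in the cluster. Choose a spanning tree of the cluster, rooted at a marked edit, in which adjacent edits touch a common gap. For given $t,j,k$, the following data determine the template positions of the marked edits.

| Data | Number of choices, at most |
|---|---|
| Shape of the ordered rooted tree | $4^t$ |
| Which nodes are marked | $2^t$ |
| The numbers $d_j(e)$, whose sum is at most $15k$ | $2^{t+15k}$ |
| Template position of the root | $N$ |
| The other addresses, from parent to child (Lemma 4) | $\Delta^{8t}\rho^{15k}$ |
| Positions of the marked edits (Lemma 5) | $(\Delta^5\rho^2)^k$ |

These descriptions are decoded without reference to $P$ or $Q$. They define a fixed family of at most $N\Delta^{12t+20k}\rho^{17k}$ sets of $k$ positions. Each set consists entirely of defects with probability at most $\varepsilon^k$.

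Since $240\cdot2^hk\ge15t+20k+5\cdot2^hk$, the probability that some set in the family does so is at most

$$N\Delta^{12t+20k-240\cdot2^hk}\le N\Delta^{-3t}\,2^{-5\cdot2^hk}.$$

Summing over $j\le h$ and $k\ge1$ gives at most $N\Delta^{-3t}$. Summing over $t>m$ gives at most $2/N^2$, because $\Delta^{m+1}>N$. Lemma 3 now proves Theorem 1. □

**Corollary 1:** *For every fixed degree, every problem of size at most $N$ and every solution of at most $N$ steps,* `Adapt` *repairs independent deletions of rate $\varepsilon\le N^{-18/\log\log N}$ in polynomial time with probability $1-o(1)$.*

Take $R=N$, $h=\lfloor0.95\log\log N\rfloor$ and $\rho=\lceil(2\Delta N)^{1/h}\rceil$. Since $2^h\le(\log N)^{0.95}$,

$$\rho^{17}\Delta^{240\cdot2^h}=N^{(17/0.95+o(1))/\log\log N}\le N^{18/\log\log N}$$

for large $N$. Density fails with probability at most $\Delta N\varepsilon^\rho=o(1)$. □

**Corollary 2:** *If each action occurs at most $R$ times in the template and the defects have rate at most $(2\Delta R)^{-17}\Delta^{-480}$, then with probability at least $1-2/N^2$,* `Adapt` *finds a repair with the fewest edits in polynomial time.*

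Take $h=1$ and $\rho=2\Delta R$. No proposition is mentioned $\rho$ times, so density holds vacuously. □

### 5.4 Library Plans That Solved an Earlier Problem

In SPA the library plan is a correct plan for a different problem. Its flaws then occur only at the two ends of each proposition's history, and repetition does no harm.

**Theorem 2:** *In the model of Section 3.2, with degree $\Delta$ and size at most $N$, suppose that $P$ is always $\lambda$-dense and executable from some state. If the defects have rate at most $(\lambda\Delta)^{-45}$, then with probability at least $1-2/N^2$,* `Adapt` *finds a repair with the fewest edits in polynomial time. No bound on repetition is needed.*

Use $h=1$ and $\rho=2N^2$. Let $Z$ consist of those edits of $D$ whose component, in the touch graph of $D$, contains a flaw. By Lemma 1, applied to $D$ and the empty revision, $Z$ is valid. Since $P$ is executable, every flaw is the first or last gap of its proposition.

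Define a fixed graph $\Gamma$ on the actions and template steps, with three kinds of edge.

- Join neighboring actions.
- Join two steps that are at most $\lambda$ apart in the list of mentions of some proposition.
- Join a step to its action if it is among the first or last $\lambda$ mentions of some proposition.

Each closed neighborhood has at most $\Delta^2+2\lambda\Delta\le(\lambda\Delta)^3$ nodes. By density, the steps in each component of $Z$ are connected in $\Gamma$, and one of them is joined to its action.

A $Z$-cluster $K$ with $t$ edits contains whole components of $Z$, and these have at least $t/3$ edits in total. The actions of $K$ and the steps of $K\cap Z$ therefore form a connected set of at most $2t$ nodes of $\Gamma$. It has at least $t/3$ template steps, all of them defects.

Counting walks that start at an action gives at most $N(\lambda\Delta)^{12t}$ candidates for this set. So such a cluster exists with probability at most $N(\lambda\Delta)^{12t}\varepsilon^{t/3}\le N\Delta^{-3t}$. Sum over $t>m$ and apply Lemma 3. □

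## 6. A Limit on Every Adaptor

Say that a randomized adaptor *tolerates* rate $\varepsilon(N)$ at degree $\Delta$ if the following holds for all large $N$. For every problem of degree $\Delta$ and size at most $N$, and every solution of at most $N$ steps, it returns a solution with probability at least $1/2$ after independent deletion at rate $\varepsilon(N)$. The adaptor is told $N$.

The *nonuniform Exponential Time Hypothesis* states that, for some $\delta>0$, 3-SAT on $n$ variables has no circuits of size $O(2^{\delta n})$.

**Theorem 3:** *Under the nonuniform Exponential Time Hypothesis, no adaptor running in time polynomial in $N$ tolerates rate $N^{-1/(5\log\log N)}$ at degree 11.*

We will construct plans that select and verify a clique in a graph. Many steps depend on the clique, but deleting a constant number of particular steps will make the damaged plan almost independent of it.

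### 6.1 Scripts

A *script* is a sequence of actions, each marked mandatory or optional. A *run* executes all mandatory instructions and some of the optional ones, in order. It starts with every proposition false and must satisfy every precondition.

**Lemma 7:** *Consider a script of length $L\ge2$ over a domain of degree 11. Suppose that each action mentions at most three propositions and that no action appears with both marks. In polynomial time one can construct a problem of degree 11 and size $O(L\log L)$, and a* backbone *of $O(L\log L)$ steps, with these properties.*

1. *Each run gives a solution, obtained by inserting one step at a designated place in the backbone for each optional instruction executed.*
2. *Every solution consists of the backbone and one step for each optional instruction of some run. That run can be read off in polynomial time.*

*The length of the backbone depends only on the numbers of mandatory and optional instructions.*

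Give each optional action a new gate proposition, which it requires and deletes. Make the action freely available. Replace each of its occurrences in the script by two mandatory operations, the first adding the gate and the second deleting it. We must now enforce a sequence of mandatory operations $o_1,\dots,o_{L'}$, where $L'\le2L$.

For each distinct operation $o$, build a tree with at most two children per node. Its leaves are the positions $i$ with $o_i=o$, all at depth $\lceil\log L'\rceil$. Write $A\Rightarrow B$ for an action that requires and deletes $A$ and adds $B$. Use the following actions:

$$\begin{aligned}
\mathit{at}_i&\Rightarrow \mathit{wait}_i,\ \mathit{req}_i\\
\mathit{req}_x&\Rightarrow \mathit{req}_{\operatorname{parent}(x)}\\
\mathit{req}_{\operatorname{root}}&\Rightarrow \mathit{ack}_{\operatorname{root}},\quad\text{together with the preconditions and effects of }o\\
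\mathit{ack}_{\operatorname{parent}(x)}&\Rightarrow \mathit{ack}_x\\
\mathit{wait}_i,\ \mathit{ack}_i&\Rightarrow \mathit{at}_{i+1}.
\end{aligned}$$

Initially only $\mathit{at}_1$ holds, and the goal is $\mathit{at}_{L'+1}$.

Exactly one $\mathit{at}$, $\mathit{req}$ or $\mathit{ack}$ proposition holds at any time. An acknowledgment sent toward the wrong leaf leads to a dead end. Every solution therefore performs the same sequence of these actions, which is the backbone. The gates allow each optional instruction to be executed at most once, and only in its turn.

Each new proposition is mentioned by at most three actions, and each action mentions at most five propositions. The degrees of the original propositions do not increase. □

### 6.2 Copying Without Leaving Evidence

Take a complete binary tree of depth $2^h$, where $h\ge1$. At each node $x$ place propositions $r_0(x),\dots,r_h(x)$, called *registers*. The mandatory instructions *set*, *clear* and *test* respectively add, delete and require one proposition.

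For nodes $x,y$ at distance $2^j$ we define a script $\mathrm{Copy}_j(x,y)$. For $j=0$ it is a single optional action that requires $r_0(x)$ and adds $r_0(y)$. For $j\ge1$, let $z$ be the midpoint of the path from $x$ to $y$. The script consists of $M$ identical rounds:

1. Clear $r_{j-1}(x)$, clear $r_{j-1}(z)$, and set $r_{j-1}(y)$.
2. Optionally *take*: add $r_j(y)$ and delete $r_{j-1}(y)$.
3. Perform $\mathrm{Copy}_{j-1}(y,z)$ and then $\mathrm{Copy}_{j-1}(z,x)$.
4. Optionally *supply*: require $r_j(x)$ and add $r_{j-1}(x)$.
5. Test $r_{j-1}(x)$.

By induction its length is at most $(8M)^j$. A register of index 0 is mentioned by at most 11 actions: set, clear, test, take, supply, and six actions on tree edges. Any other register is mentioned by at most seven.

Define *idle* and *active* executions recursively. At level 0, an idle execution skips the instruction and an active one executes it. At higher levels there are two kinds of round.

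- An *ordinary* round skips take and supply, and executes both subcopies actively.
- A *special* round executes take and supply, and leaves both subcopies idle.

An idle execution has only ordinary rounds. An active execution has one special round, chosen uniformly, and its other rounds are ordinary. All random choices are independent.

**Lemma 8:** *Among registers of index at least $j$, an execution of $\mathrm{Copy}_j(x,y)$ can change only $r_j(y)$. It can only make that register true, and only if $r_j(x)$ is true. An idle execution is always possible and changes none of these registers. An active execution is possible whenever $r_j(x)$ is true, and it makes $r_j(y)$ true.*

The case $j=0$ is immediate. For $j\ge1$, induction shows that take is the only instruction that changes a register of index at least $j$.

Suppose that $r_j(x)$ is false and take is executed. Then all three registers of line 1 are false at line 3, and by induction they stay false. Supply is inapplicable, so the test fails.

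An ordinary round passes the test by copying from $y$ through $z$ to $x$. A special round passes it by supply. □

To compare damaged executions we use a standard second-moment bound. Distances between distributions are total variation distances.

**Lemma 9:** *Let $\alpha,\beta$ be distributions on a finite set, with $\alpha\ge\theta\beta$ pointwise and $\theta>0$. Draw $M$ independent samples from $\alpha$. Replacing a uniformly chosen sample by a sample from $\beta$ changes the joint distribution by at most $1/(2\sqrt{\theta M})$.*

The likelihood ratio is the average of $M$ independent copies of $\beta/\alpha$. Under $\alpha$, each copy has mean 1 and second moment at most $1/\theta$. The distance is half the mean absolute deviation of the average, and the Cauchy–Schwarz inequality gives the bound. □

Now delete steps independently at rate $\varepsilon$. The *record* of an execution is the set of optional instructions that were executed and survived. The *exposed* steps of an active execution are the take and supply of its special round, or its single step when $j=0$.

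Let $\mathrm{Idle}_j$ and $\mathrm{Act}_j$ be the distributions of the record for idle and active executions. Let $\mathrm{Hid}_j$ be the distribution for an active execution, conditioned on the deletion of its exposed steps. Then $\mathrm{Act}_j\ge\varepsilon^2\mathrm{Hid}_j$.

**Lemma 10:** *The distance $\eta_j$ between $\mathrm{Hid}_j$ and $\mathrm{Idle}_j$ is at most $2^{j-1}\varepsilon^{-2}M^{-1/2}$.*

Both records are empty when $j=0$, so $\eta_0=0$. For $j\ge1$, neither record contains a take or supply of level $j$. The record of a round is therefore a pair of subrecords.

Under $\mathrm{Idle}_j$, the rounds are independent with distribution

$$\mathrm{Act}_{j-1}\otimes\mathrm{Act}_{j-1}\ \ge\ \varepsilon^4\,\mathrm{Hid}_{j-1}\otimes\mathrm{Hid}_{j-1}.$$

Under $\mathrm{Hid}_j$, one uniformly chosen round instead has distribution $\mathrm{Idle}_{j-1}\otimes\mathrm{Idle}_{j-1}$. This is within $2\eta_{j-1}$ of $\mathrm{Hid}_{j-1}\otimes\mathrm{Hid}_{j-1}$. By Lemma 9,

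$$\eta_j\le2\eta_{j-1}+\tfrac12\varepsilon^{-2}M^{-1/2}.$$

Hence $\eta_j\le\frac12(2^j-1)\varepsilon^{-2}M^{-1/2}$. □

Each level of nesting doubles the distance that can be crossed unseen, and multiplies the length of the plan by about $\varepsilon^{-4}$. Crossing a tree with polynomially many leaves takes about $\log\log N$ levels. This is the source of the threshold.

### 6.3 A Script for Cliques

Fix $k\ge2$, and let $H$ be a graph with $k$ classes of $s$ vertices each. By a *clique* we mean one with a vertex in each class. Identify the vertices with distinct leaves of the tree, let $o$ be the root, and write $\mathit{bus}$ for $r_h(o)$.

```
script Clique(H)
1   for each vertex v do clear r_h(v)
2   for each class do
3      set token
4      for each vertex v in the class do
5         clear bus
6         optionally: require and delete token, add bus
7         Copy_h(o, v)
8   for each pair of classes do
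9      clear done
10     for each u in the first class and v in the second do
11        clear aux; clear bus; Copy_h(u, o)
12        optionally: require bus, add aux
13        clear bus; Copy_h(v, o)
14        clear token if uv is an edge of H, otherwise clear aux
15        optionally: require bus and aux, add done
16     test done
```

The loops are unrolled, and the choice in line 14 is made when the script is written. The script satisfies the hypotheses of Lemma 7. Its length and its optional instructions do not depend on the edges of $H$.

By Lemma 8, lines 2–7 make $r_h(v)$ true for at most one vertex in each class, and later lines do not change these registers. Line 16 succeeds only if both classes have a selected vertex and the two are adjacent. Every run therefore exhibits a clique.

Conversely, a clique gives a random *canonical run*. Execute lines 6, 12 and 15 only for its vertices and pairs. Make the corresponding copies active and all other copies idle. This executes $k+2\binom k2=k^2$ of those instructions and makes $k^2$ copies active.

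Call these $k^2$ steps, together with the exposed steps of the $k^2$ active copies, the *key steps*. There are $3k^2$ of them.

A *blank record* is obtained by omitting lines 6, 12 and 15 and sampling every $\mathrm{Copy}_h$ independently from $\mathrm{Idle}_h$. Its distribution depends on neither the graph nor the clique. Conditioned on the deletion of all key steps, the record of the canonical run is within $k^2\eta_h$ of a blank record.

### 6.4 The Reduction

Suppose that an adaptor as in Theorem 3 exists. Keep $k$ fixed and let $s$ grow. Let $h$ be least such that $U=2^{2^h}\ge ks$. Then $U\le(ks)^2$. Set

$$N=U^{12},\qquad \varepsilon=N^{-1/(5\log\log N)},\qquad M=\lceil16k^44^h\varepsilon^{-4}\rceil,\qquad T=\lceil16\varepsilon^{-3k^2}\rceil.$$

Concatenate the scripts of $T$ graphs and apply Lemma 7. Since $\log N=12\cdot2^h$, we have $\varepsilon^{-1}\le N^{1/(5h)}$. Therefore

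$$(8M)^h\le N^{4/5+o(1)},\qquad T=N^{o(1)}.$$

Each graph needs $O(U^2)=O(N^{1/6})$ instances of $\mathrm{Copy}_h$. The size of the problem and the lengths of its solutions are thus at most $N^{29/30+o(1)}$, which is below $N$ for large $s$.

Let $\mathcal H$ be any nonempty set of graphs that have cliques, and fix one clique in each. Let $\alpha$ be the distribution of the pair consisting of a uniform $H\in\mathcal H$ and the record of its canonical run.

The adaptor's input is determined by $T$ independent samples from $\alpha$ and by independent deletions in the backbone. Its guarantee holds for each fixed problem and solution. It therefore succeeds on this random input with probability at least $1/2$.

We change the experiment twice.

1. Choose one of the $T$ samples uniformly and condition it on the deletion of its key steps. This event has probability $\varepsilon^{3k^2}$ for every graph. By Lemma 9, the input distribution changes by at most $1/8$.
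2. Replace that sample's record by an independent blank record. By Lemma 10, the distribution changes by at most $k^2\eta_h\le1/8$.

The adaptor still succeeds with probability at least $1/4$. The graph in the chosen sample is now uniform on $\mathcal H$ and independent of all other random choices. So we can fix those choices, including the adaptor's coins, in such a way that it succeeds for at least a quarter of $\mathcal H$.

Hardwire the choices into a circuit. On input $H$, the circuit builds the problem and the damaged plan, and runs the adaptor. It accepts if the answer exhibits a clique in $H$. The circuit has size $N^{O(1)}$, accepts at least a quarter of $\mathcal H$, and never accepts a graph without a clique.

Start with the set of all graphs that have cliques, and repeat the construction on those not yet accepted. There are at most $2^{(ks)^2}$ graphs, so $O((ks)^2)$ repetitions suffice. The disjunction of the circuits decides the clique problem. Its size is $O(s^c)$ for each fixed $k$, with $c$ independent of $k$.

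Finally we apply the usual reduction from 3-SAT. Split the $g$ clauses of a formula into $k$ nearly equal groups. Take as vertices the satisfying assignments to the variables of each group, join consistent assignments, and pad the classes with isolated vertices to size $s=2^{3\lceil g/k\rceil}$. Since $k$ is arbitrary, we obtain circuits of size $O(2^{\delta g})$ for every $\delta>0$.

For any $\gamma>0$, the sparsification lemma (Impagliazzo, Paturi & Zane, 2001) writes an $n$-variable 3-CNF formula as a disjunction of at most $2^{\gamma n}$ such formulas with $O_\gamma(n)$ clauses each, in time $2^{\gamma n}n^{O(1)}$. So 3-SAT has circuits of size $O(2^{\delta n})$ for every $\delta>0$. This contradicts the hypothesis and proves Theorem 3. □

## 7. Minimal Modification

It is often desirable to change a plan as little as possible (Fox, Gerevini, Long & Serina, 2006). Corollary 2 and Theorem 2 achieve this. In general it cannot be achieved efficiently, even at rates where `Adapt` succeeds.

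**Theorem 4:** *Unless* NP = RP, *no randomized polynomial-time adaptor returns a repair with the fewest edits with probability at least $1/2$ for all problems of degree 11 and size at most $N$, and all solutions of at most $N$ steps, under independent deletion at rate $N^{-1/3}$.*

Satisfiability is NP-complete for 3-CNF formulas in which each variable occurs at most four times (Tovey, 1984). Take such a formula with $g$ clauses. Let $s$ be the total number of variables and clauses, and put $N=s^4$.

Begin a script with the following preamble. For each variable, set a token and offer two optional actions. Each consumes the token and adds a proposition for one of the two literals. Then set $c_0$. For each clause $i$ and each of its literals, offer an optional action that requires $c_{i-1}$ and the literal, and adds $c_i$. A run can achieve $c_g$ exactly when the formula is satisfiable, and $s$ optional steps then suffice.

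Follow the preamble with $M$ copies of this round:

1. Clear $y$ and clear $z$.
2. Optionally add $y$.
3. Optionally require $y$ and add $z$.
4. Optionally require $c_g$ and add $z$.
5. Test $z$.

Apply Lemma 7, choosing $M=\Theta(N/\log N)$ so that the size and all solution lengths are at most $N$. Let $Q$ be the solution whose only optional steps are lines 2 and 3 of every round. We can construct $Q$ and sample its damaged version $P$ without solving the formula.

Any solution that does not achieve $c_g$ has at least $|Q|$ steps. It therefore needs at least $|Q|-|P|$ edits.

Let $X$ count the rounds that lose both of their optional steps. It is binomial with mean $\Theta(s^{4/3}/\log s)$, so $X>s$ with probability $1-o(1)$.

If the formula is satisfiable, we can achieve $c_g$ in the preamble, use line 4 in those $X$ rounds, and restore all other missing steps. This takes $|Q|-|P|-X+s$ edits. When $X>s$, every repair with the fewest edits must therefore achieve $c_g$, and so reveals a satisfying assignment. □

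The preamble's optional actions alone, with the tokens and $c_0$ initially true and with goal $c_g$, show that generation is NP-hard at this degree. This remains true when no action needs to be used twice.

## 8. Related Work

Our definition of defect rate is the local stochastic noise condition of fault-tolerant computation (Gottesman, 2014). The strategy of excluding connected sets rich in errors comes from the coding papers cited in Section 2; see also Fawzi, Grospellier and Leverrier (2018). Theorem 1 adds the weights by time scale and the count at a resolution chosen separately for each cluster.

Maintaining an optimum while adding constraints one at a time resembles iterative compression (Reed, Smith & Vetta, 2004). Gerevini and Serina (2000) adapt plans by replanning within windows of time. `Refit` instead frees a small set of actions over the whole length of the plan. Finding a nearest valid execution is also studied as the alignment problem for Petri nets, whose worst-case complexity is analyzed by Schwanen, Pakusa and van der Aalst (2026).

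The midpoint recursion of Section 6.2 has the shape of Savitch's (1970). Hiding one sample among others that sometimes imitate it is the idea behind privacy amplification by shuffling (Feldman, McMillan & Talwar, 2021). The covering argument of Section 6.4, and the placement of one instance among others supplied as advice, follow lower bounds for instance compression (Fortnow & Santhanam, 2011; Drucker, 2015).

Zhao et al. (2026) also use the hardness of Clique, to show that minimum-weight decoders must occasionally run slowly. Theorem 3 concerns failure with constant probability, and it allows the adaptor to return any solution.

## 9. Conclusions

In STRIPS domains of bounded degree, a randomly damaged solution can turn an NP-hard planning problem into a polynomial one, even when $N^{1-o(1)}$ of its steps are missing. Under the nonuniform Exponential Time Hypothesis, the largest tolerable deletion rate is $N^{-\Theta(1/\log\log N)}$ at each fixed degree of at least 11.

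The fraction of wrong steps is therefore an incomplete measure of a library plan's fit. A small constant fraction is tolerable in the settings of Corollary 2 and Theorem 2. Under the same hypothesis, no constant fraction is tolerable for arbitrary plans damaged in their interior.

### 9.1 On the Scope of the Results

The results are asymptotic, and their constants are far too large to predict the performance of an implementation. Bounded degree is a real restriction: it excludes the usual ground encoding of the blocks world. The positive theorems assume that some solution differs from the library plan at scattered places. They do not show that similar problems have such solutions.

Theorem 3 excludes polynomial time and does not establish an exponential lower bound. Finally, `Adapt` is sound, and it is complete if $m$ is allowed to grow, but it is not systematic in the sense of SPA.

### 9.2 Future Work

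- The constants $1/5$ and $18$ leave open whether the threshold has a sharp leading constant.
- Theorem 1 gives a guarantee for every repetition bound $R$. Our lower bound matches it only when $R$ may be polynomial in $N$.
- An extension to action schemas would need a structural condition that can replace bounded degree.

## References

Au, T.-C., Muñoz-Avila, H., & Nau, D. S. (2002). On the complexity of plan adaptation by derivational analogy in a universal classical planning framework. In *Proc. ECCBR*.

Bylander, T. (1996). A probabilistic analysis of propositional STRIPS planning. *Artificial Intelligence, 81*.

de Haan, R., Roubíčková, A., & Szeider, S. (2013). Parameterized complexity results for plan reuse. In *Proc. AAAI*. arXiv:1307.4440.

Drucker, A. (2015). New limits to classical and quantum instance compression. *SIAM Journal on Computing, 44*.

Fawzi, O., Grospellier, A., & Leverrier, A. (2018). Efficient decoding of random errors for quantum expander codes. In *Proc. STOC*.

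Feldman, V., McMillan, A., & Talwar, K. (2021). Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *Proc. FOCS*.

Fortnow, L., & Santhanam, R. (2011). Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences, 77*.

Fox, M., Gerevini, A., Long, D., & Serina, I. (2006). Plan stability: Replanning versus plan repair. In *Proc. ICAPS*.

Gerevini, A., & Serina, I. (2000). Fast plan adaptation through planning graphs: Local and systematic search techniques. In *Proc. AIPS*.

Gottesman, D. (2014). Fault-tolerant quantum computation with constant overhead. *Quantum Information and Computation, 14*.

Hanks, S., & Weld, D. S. (1995). A domain-independent algorithm for plan adaptation. *Journal of Artificial Intelligence Research, 2*.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63*.

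Kambhampati, S., & Hendler, J. A. (1992). A validation-structure-based theory of plan modification and reuse. *Artificial Intelligence, 55*.

Kovalev, A. A., & Pryadko, L. P. (2013). Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. *Physical Review A, 87*.

Liberatore, P. (2005). On the complexity of case-based planning. *Journal of Experimental and Theoretical Artificial Intelligence, 17*.

Nebel, B., & Koehler, J. (1995). Plan reuse versus plan generation: A theoretical and empirical analysis. *Artificial Intelligence, 76*.

Reed, B., Smith, K., & Vetta, A. (2004). Finding odd cycle transversals. *Operations Research Letters, 32*.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences, 4*.

Schwanen, C. T., Pakusa, W., & van der Aalst, W. M. P. (2026). Computational complexity of alignments. arXiv:2603.05331.

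Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics, 8*.

Zhao, Y., Yuan, Y., & Liu, D. E. (2026). Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time. arXiv:2612.37329.
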